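# Bootstrapping the whole smoothed periodogram matrix of a high-dimensional time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regularized spectral estimates depend on the entire smoothed periodogram matrix, but the multivariate time-frequency toggle (TFT) bootstrap has been studied entry by entry and in fixed dimension. We bound its error for the whole centred matrix, in Mallows' metric scaled by the trace of the spectral density. The bounds hold in every dimension, for linear processes with summable coefficients and innovations whose projections have bounded kurtosis. Away from the frequencies $0$ and $1/2$, upper and lower bounds have the same leading term. Let $P$ be the dimension, $T$ the length and $M=o(T)$ the smoothing span. At such frequencies, over a class with smooth transfer functions, a suitably oversmoothed bootstrap is consistent for $P=o(T)$ if the innovations have independent coordinates, and for $P\min(P,M)=o(T)$ in general. No estimator is uniformly consistent beyond these ranges, apart from a logarithmic factor in the second. For Gaussian processes in the class, with $P$ above a constant and $M\le T^{2/3}P^{1/3}$, the bootstrap attains the minimax squared error $\min\{1,(P/T)^{2/3}\}$.

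**Keywords and phrases:** Bootstrap, high-dimensional time series, Mallows metric, minimax rate, spectral analysis.

## 1. Introduction

In brain imaging, the dimension $P$ of a time series often exceeds the number of frequencies over which its periodogram is smoothed. The smoothed periodogram matrix is then singular and has to be regularized. Böhm and von Sachs [5] shrank it towards a multiple of the identity. Fiecas and von Sachs [10] used a diagonal target and chose the shrinkage weight with a multivariate version of the TFT bootstrap of Kirch and Politis [14]. Their Theorem 5.1 concerns convergence in Mallows' metric for one entry of the matrix with $P$ fixed, while their application has $P=90$ and a window of 31 frequencies. Our aim is to determine how large $P$ can be if the bootstrap is to reproduce the joint law of all entries.

The bootstrap for kernel spectral estimates goes back to Franke and Härdle [11], who resampled from an oversmoothed pilot estimate. Jentsch and Kreiss [13] and Meyer and Paparoditis [17] validated multivariate schemes in fixed dimension. The work closest to ours is that of Rademacher, Kreiss and Paparoditis [18]. They bootstrap entire spectral mean operators of a fixed Hilbert space valued process, given a pilot that is consistent in trace norm. In growing dimension, Chang et al. [7] and Krampe and Paparoditis [15] developed inference based on maximum-type statistics. Those results allow very large $P$, but do not approximate the matrix in Mallows' metric. For independent data, El Karoui and Purdom [8] and Lopes, Erichson and Mahoney [16] studied when the bootstrap works for eigenvalues and operator norms.

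We give non-asymptotic bounds for the whole matrix, for linear processes with fourth moments. Their leading term is an explicit function of the eigenvalues of the spectral density. For well-conditioned spectra and a growing span $M=o(T)$, the bounds show that the algorithm of [10] needs $P=o(M)$, and that an oversmoothed pilot removes this restriction. We then prove lower bounds for all estimators over a smoothness class. These show that the resulting range of dimensions is the largest possible for innovations with independent coordinates, and the largest up to a logarithm for general innovations. We also correct the centring in Theorem 5.1 of [10].

Section 2 describes the estimator and the resampling scheme. Section 3 states the results, including a consequence for the shrinkage weight. Section 4 discusses their limits, and the Appendix contains the proofs.

## 2. Estimation and resampling of the spectral density matrix

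### 2.1. The smoothed periodogram matrix

We write $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. We observe

$$X(t)=\sum_{j\in\mathbb Z}\Psi_j\varepsilon_{t-j},\qquad t=1,\dots,T,\tag{1}$$

where the $\Psi_j$ are real $P\times Q$ matrices and the $\varepsilon_t$ are i.i.d. with mean zero and covariance $I$. The spectral density matrix is $f(\nu)=\Psi(\nu)\Psi(\nu)^*$, with $\Psi(\nu)=\sum_j\Psi_je^{-2\pi ij\nu}$.

Fix a Fourier frequency $\omega=l/T$, and abbreviate $f=f(\omega)$ and $\Psi=\Psi(\omega)$. Let $\lambda_1\ge\dots\ge\lambda_P$ be the eigenvalues of $f$, and let $\tau=\operatorname{tr}f>0$. We assume that, for some $\kappa\ge3$ and $K<\infty$,

$$\mathbb E(u^\top\varepsilon_t)^4\le\kappa\|u\|^4\quad(u\in\mathbb R^Q),\qquad \sum_j\|\Psi_j\|\le K\sqrt\tau.\tag{2}$$

The coordinates of $\varepsilon_t$ may be dependent, and $f$ may be singular.

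Fix $c_0\ge1$. A *window of span $L$* is a symmetric sequence of nonnegative weights that sum to one, vanish for $|k|>L$, and are at most $c_0/L$. For a window $w$ of span $M$, put

$$\mathbf d(k)=T^{-1/2}\sum_{t=1}^TX(t)e^{-2\pi ikt/T},\qquad \tilde f=\sum_kw_k\,\mathbf d(l+k)\mathbf d(l+k)^*.$$

This is the discrete form of the estimator in [10]. We call $\omega$ *interior* if $M<l<T/2-M$.

### 2.2. The multivariate TFT bootstrap with a pilot span

Let $v$ be a window of span $N$, where $1\le M\le N\le T/20$.

1. Compute the pilot estimates $\check f_j=\sum_kv_k\,\mathbf d(j+k)\mathbf d(j+k)^*$.
2. For $0\le j\le T/2$, draw independent centred normal vectors $\mathbf d^+(j)$ with covariance $\check f_j$. They are real for $j\in\{0,T/2\}$ and circular complex otherwise. Set $\mathbf d^+(-j)=\overline{\mathbf d^+(j)}$, with indices modulo $T$.
3. Invert the Fourier transform to obtain $X^+(1),\dots,X^+(T)$.
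4. Compute $\tilde f^+$ from $X^+$ with the window $w$.

The choice $v=w$ gives the scheme of [10] without its optional pre-regularization. Taking $N$ much larger than $M$ is the oversmoothing of [11]. The symbols $\mathcal L^+$ and $\mathbb E^+$ denote law and expectation given the data.

## 3. Theoretical validity of the bootstrap in high dimensions

Mallows' distance $d_2$ between two laws of random matrices is the infimum of $\|U-V\|_2$ over all couplings $(U,V)$. We study

$$\mathcal D=d_2\{\mathcal L(\Delta),\mathcal L^+(\Delta^+)\},\qquad \Delta=\frac{\sqrt M}{\tau}(\tilde f-\mathbb E\tilde f),\qquad \Delta^+=\frac{\sqrt M}{\tau}(\tilde f^+-\mathbb E^+\tilde f^+).$$

This is a relative error, because $\|\Delta\|_2$ is of order one when the remainder terms below are small; see (11). Unless stated otherwise, the positive constants $c,C$ depend only on $\kappa,K,c_0$.

The effects of dimension and of serial dependence are measured by

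$$\rho_L=\frac1\tau\sum_{j=1}^P\lambda_j\min\Big(1,\frac jL\Big),\qquad \eta_L=\frac1{\sqrt\tau}\sum_j\|\Psi_j\|\min\Big(1,\frac{|j|L}T+\sqrt{\frac{|j|}T}\Big).$$

With $\operatorname{tail}(m)=\tau^{-1}\sum_{j>m}\lambda_j$, the effect of non-normality is measured by

$$\gamma=\begin{cases}0&\text{for Gaussian innovations},\\[2pt] (M/T)^{1/5}&\text{for innovations with independent coordinates},\\[2pt] \dfrac MT+\min\limits_{m\ge1}\Big\{\operatorname{tail}(m)+\Big(\dfrac{m\min(m,M)}T\Big)^{1/5}\Big\}&\text{in general}.\end{cases}$$

Our first result bounds the bootstrap error from both sides.

**Theorem 3.1.** *Assume (1), (2) and $1\le M\le N\le T/20$. The dimensions $P$ and $Q$ are arbitrary.*

*(1) If $\omega$ is interior or $\omega\in\{0,1/2\}$, then*
$$\mathbb E\mathcal D^2\le C(\rho_N+\eta_N^2+\gamma).$$

*(2) If $\omega$ is interior, then*
$$\mathbb E\mathcal D^2\ge c\rho_N-C(\eta_N^2+1/N+M/T).$$
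*For Gaussian innovations the term $M/T$ can be omitted.*

For a fixed process, the upper bound vanishes whenever $N\to\infty$ and $N/T\to0$. Thus the centred form of Theorem 5.1 of [10] needs neither a differentiable spectrum nor the condition $M^5/T^4\to0$. When the process changes with $T$, we obtain an exact criterion.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\omega$ be interior and $\kappa,K,c_0$ fixed. Suppose that $N\to\infty$, $M/T\to0$ and $\eta_N\to0$. Then $\rho_N\to0$ is necessary for $\mathcal D\to0$ in probability. It is also sufficient if the innovations have independent coordinates, or if $MN=O(T)$, or if $P\min(P,M)=o(T)$.*

If $f$ has a bounded condition number, then $\rho_N\asymp\min(1,P/N)$ and the criterion is $P=o(N)$. If $\lambda_j\asymp j^{-1-\alpha}$ with $0<\alpha<1$, then $\rho_N=O(N^{-\alpha})$ for every $P$. A small effective rank $\tau/\lambda_1$ does not suffice: if $\lambda_1=\tau/2$, the other eigenvalues are equal and $P\ge N$, then $\rho_N\ge1/4$.

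Next we ask whether another method could do better. Let $\mathcal M_P$ be the class of $P$-variate processes (1) that satisfy the moment condition in (2) with $\kappa=4$, together with

$$\sum_j(1+|j|)\|\Psi_j\|\le2\sqrt\tau.$$

An *estimator* is any data-dependent, possibly randomized, law $\hat{\mathcal L}$ on matrices. Its loss is $\tau^{-1}d_2\{\hat{\mathcal L},\mathcal L(\sqrt M(\tilde f-\mathbb E\tilde f))\}$. The loss of the bootstrap is $\mathcal D$.

**Theorem 3.3.** *Let $M\le T/20$ and let $\omega$ be interior. The constants below depend only on $c_0$.*

*(1) If $N=\min\{\max(M,\lceil T^{2/3}P^{1/3}\rceil),\lfloor T/20\rfloor\}$, then every process in $\mathcal M_P$ satisfies*
$$\mathbb E\mathcal D^2\le C\big[\min\{1,(P/T)^{2/3}\}+(M/T)^2+\gamma\big].$$

*(2) Let $P\ge C$. For every estimator there is a Gaussian process in $\mathcal M_P$ under which, with probability at least $1/2$, the squared loss is at least*
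$$c\min\{1,(P/T)^{2/3},P/M\}.$$

*(3) Let $P\min(P,M)\ge CT\log(PT)$. For every estimator there is an i.i.d. process in $\mathcal M_P$ under which the loss is at least $c$ with probability at least $1/4$.*

Parts (1) and (2) give the Gaussian minimax rate when $P\ge C$ and $M\le T^{2/3}P^{1/3}$. For $M=o(T)$, taking $m=P$ in $\gamma$ gives the following ranges for uniform consistency over $\mathcal M_P$.

| Innovations | The bootstrap is consistent if | Every estimator fails if |
|---|---|---|
| Independent coordinates | $P/T\to0$ | $P/T\not\to0$ |
| General | $P\min(P,M)/T\to0$ | $P\min(P,M)\ge CT\log(PT)$ |

Dependence between uncorrelated coordinates of the innovations therefore lowers the critical dimension from $T$ to $\max(\sqrt T,T/M)$, up to a logarithm.

Finally, we return to the centring and to the shrinkage weight. Theorem 5.1 of [10] centres $\tilde f^+$ at $\tilde f$ and takes $v=w$. That combination fails for the estimator above, even when $P=1$. Consider unit Gaussian white noise, uniform weights and frequencies tending to a point of $(0,1/2)$, with $M\to\infty$ and $M/T\to0$. Then $\mathbb E\tilde f=f$, whereas

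$$\sqrt M(\mathbb E^+\tilde f^+-\tilde f)=\sqrt M\sum_k(w*w-w)_k\big(|\mathbf d(l+k)|^2-1\big).$$

The variables $|\mathbf d(l+k)|^2$ are independent unit exponentials, and $M\sum_k(w*w-w)_k^2\to1/12$. The sum thus has a normal limit with variance $1/12$. Since $d_2$ dominates the difference of the means, it does not tend to zero. Oversmoothing repairs this.

For a shrinkage target $\hat\Xi$, the weight used in [10] is

$$W=\frac{\operatorname{var}(\tilde f)-\operatorname{Re}\operatorname{cov}(\tilde f,\hat\Xi)}{\mathbb E\|\tilde f-\hat\Xi\|^2},$$

where variances and covariances are summed over entries. Let $\hat W$ be the same expression computed from $(\tilde f^+,\hat\Xi^+)$ under $\mathbb E^+$.

**Theorem 3.4.** *In the setting of Theorem 3.1, let $\omega$ be interior and $\kappa,K,c_0$ fixed. Suppose that $\sup_\nu\|f''(\nu)\|=O(\tau)$, $\eta_N\to0$, $M/N\to0$ and $MN^4/T^4\to0$. The following hold with no restriction on $P$.*

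*(1) Centring $\tilde f$ at $f$ and $\tilde f^+$ at $\check f_l$ changes $\mathcal D$ by $o_p(1)$.*

*(2) If $\mathbb E\|\hat\Xi-\Xi\|^2+\mathbb E^+\|\hat\Xi^+-\Xi\|^2=o_p(\tau^2/M)$ for some deterministic $\Xi$, then $\hat W/W\to1$ in probability. This condition holds for $\hat\Xi=\operatorname{diag}\tilde f$ whenever $\sum_jf_{jj}^2=o(\tau^2)$.*

The conclusion $\hat W/W\to1$ remains informative when $W\to0$, unlike the conclusion $\hat W-W\to0$ of Theorem 5.3 in [10].

## 4. Discussion

The law of the whole smoothed periodogram matrix can be estimated even when the matrix is singular. The bootstrap needs a pilot span large enough for the eigenvalues of $f$, and a series long enough for Gaussian Fourier coefficients to imitate the true ones. The second requirement cannot be avoided by a more elaborate resampling scheme. The proof of Theorem 3.3(3) constructs innovations that the sample cannot distinguish from Gaussian ones, but under which $\tilde f$ has a very different law.

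A logarithmic gap remains for general innovations, and we do not claim that the exponent $1/5$ is optimal. We have not treated nonlinear processes or a data-driven choice of $N$. Nor have we verified the condition of Theorem 3.4(2) for the autoregressive target of [10]. Our bounds pass to Lipschitz functions of $\Delta$, but partial coherences involve matrix inversion and need a separate analysis.

## Appendix: Proofs

We also write $d_2(U,V)$ for the distance between the laws of $U$ and $V$. For positive semidefinite $F,G$, the Bures distance is

$$\beta(F,G)=\min\{\|U-V\|:UU^*=F,\ VV^*=G\},$$

where the factors may have any common number of columns. It is a metric, it satisfies $\beta^2=\operatorname{tr}F+\operatorname{tr}G-2\operatorname{tr}(F^{1/2}GF^{1/2})^{1/2}$, and real $F,G$ have real optimal factors [4]. Factoring the joint second moment matrix of two random matrices gives Gelbrich's bound [12],

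$$\beta(\mathbb EUU^*,\mathbb EVV^*)\le d_2(U,V).\tag{3}$$

For $F=\operatorname{diag}(\lambda_j)>0$ we use an inequality known in quantum information (see, e.g., [3]):

$$\beta^2(F,G)\le\chi^2:=2\sum_{j,k}\frac{|G_{jk}-F_{jk}|^2}{\lambda_j+\lambda_k}.\tag{4}$$

To verify it, take $H\ge0$ with $HFH=G$ and put $Y=H-I$. Then $\beta^2\le\operatorname{tr}FY^2$. By Cauchy–Schwarz,
$$\operatorname{tr}FY^2\le\operatorname{tr}FY^2(H+I)=\operatorname{tr}Y(G-F)\le(\operatorname{tr}FY^2)^{1/2}\chi.$$

For $1\le L\le T/20$, call $(a_k)$ *weights of order $L$* if they are nonnegative, sum to one, vanish for $|k|>2L$ and are at most $c_0/L$. Define

$$F_a=\sum_ka_k\mathbf d(l+k)\mathbf d(l+k)^*,\qquad \Phi_{tk}=\sqrt{a_k/T}\,e^{-2\pi i(l+k)t/T}\mathbf 1\{1\le t\le T\},$$

$$B=(b_{st})=\Phi\Phi^*,\qquad S_a=\sum_{s,t=1}^Tb_{st}\varepsilon_s\varepsilon_t^\top.$$

The $T\times T$ matrix $B$ is Hermitian and circulant, and its nonzero eigenvalues are the nonzero $a_k$. Hence

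$$b_{tt}=1/T,\qquad \|B\|_{\rm op}\le c_0/L,\qquad 1/(5L)\le\|B\|^2\le c_0/L.$$

Each $\check f_{l+k}$ with $|k|\le M$ equals $F_a$ for weights of order $N$. So does any convex combination of these matrices.

**Lemma A.1.** *(i) For a finite complex array $\Theta=(\theta_{st})$ and matrices $U,V$, let $H=\sum_{s,t}\theta_{st}U(\varepsilon_s\varepsilon_t^\top-\delta_{st}I)V^*$. Both $\|H\|_2$ and $\|\operatorname{tr}H\|_2$ are at most $\sqrt{2\kappa}\,\|\Theta\|\|U\|\|V\|$.*

*For weights of order $L$, with $R=F_a-\Psi S_a\Psi^*$:*

*(ii) $\|R-\mathbb ER\|_2+\|\operatorname{tr}(R-\mathbb ER)\|_2\le C\tau\eta_LL^{-1/2}$;*

*(iii) $\mathbb E\beta^2(F_a,\Psi S_a\Psi^*)\le C\tau\eta_L^2$;*

*(iv) $\|F_a-\mathbb EF_a\|_2\le C\tau L^{-1/2}$ and $\|\operatorname{tr}F_a-\tau\|_2\le C\tau(L^{-1/2}+\eta_L)$.*

**Proof.** Terms of $H$ with different sets $\{s,t\}$ are orthogonal, and the moment bound in (2) extends to complex $u$. The entry of $H$ formed from rows $u$ of $U$ and $u'$ of $V$ therefore has second moment at most $2\kappa\|\Theta\|^2\|u\|^2\|u'\|^2$. Summing gives the bound for $H$. Minkowski's inequality and Cauchy–Schwarz give the bound for its trace.

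Let $\mathcal E$ have columns $\varepsilon_t$, $t\in\mathbb Z$, and set $\Phi^{(j)}_{tk}=\Phi_{t+j,k}$. Then $F_a=UU^*$ with $U=\sum_j\Psi_j\mathcal E\Phi^{(j)}$. Separating common rows from boundary rows gives

$$e_j^2:=\|\Phi^{(j)}-e^{-2\pi i\omega j}\Phi\|^2\le\min\{4,\ (4\pi jL/T)^2+2|j|/T\}.$$

Thus $\|U-\Psi\mathcal E\Phi\|_2\le\sum_j\|\Psi_j\|e_j\le C\sqrt\tau\,\eta_L$. This proves (iii). Since $\eta_L\le K$, it also gives $|\mathbb E\operatorname{tr}F_a-\tau|\le C\tau\eta_L$.

Next, $R=\sum_{j,h}\Psi_j\mathcal E\Theta^{jh}\mathcal E^\top\Psi_h^\top$, where

$$\Theta^{jh}=\Phi^{(j)}\Phi^{(h)*}-e^{-2\pi i\omega(j-h)}\Phi\Phi^*,\qquad \|\Theta^{jh}\|\le(c_0/L)^{1/2}(e_j+e_h).$$

Applying (i) to each term proves (ii). Combining (ii), the bound on the mean, and (i) with $\Theta=B$ proves (iv). ∎

**Lemma A.2.** *For weights of order $L$,*
$$c\tau\rho_L\le\mathbb E\beta^2(f,\Psi S_a\Psi^*)\le C\tau\rho_L.$$

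**Proof.** Let $r=\operatorname{rank}f$ and take a singular value decomposition $\Psi=U\Lambda^{1/2}V^*$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. The distance equals $\beta(\Lambda,\Lambda^{1/2}S'\Lambda^{1/2})$, where $S'=V^*S_aV$.

Step 1: the upper bound. Setting all rows and columns beyond the first $L$ to zero moves each matrix by at most $\sum_{j>L}\lambda_j$ in mean squared Bures distance. Lemma A.1(i) gives $\mathbb E|S'_{jk}-\delta_{jk}|^2\le C/L$. By (4), the mean squared distance between the truncated matrices is at most

$$\frac CL\sum_{j,k\le\min(L,r)}\frac{\lambda_j\lambda_k}{\lambda_j+\lambda_k}\le\frac CL\sum_{j\le\min(L,r)}j\lambda_j.$$

Step 2: a lower bound for one block. Let $S$ be an $m\times m$ principal block of $S'$. We claim that

$$\mathbb E\beta^2(I,S)=\mathbb E\|S^{1/2}-I\|^2\ge cm\min(1,m/L).\tag{5}$$

Write $S=\sum b_{st}\xi_s\xi_t^*$. The $\xi_t\in\mathbb C^m$ are i.i.d. and centred, have covariance $I$, and satisfy the moment bound in (2). The matrix $\Omega=\mathbb E\xi_t\xi_t^\top$ has $\|\Omega\|^2\le m$. Put $O=\sum_{s\ne t}b_{st}\xi_s\xi_t^*$. Since $\sum_{s,t}b_{st}^2=\operatorname{tr}BB^\top\ge0$,

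$$\mathbb E\|O\|^2=m^2\sum_{s\ne t}|b_{st}|^2+\|\Omega\|^2\sum_{s\ne t}b_{st}^2\ge m^2\Big(\frac1{5L}-\frac2T\Big)\ge\frac{m^2}{10L}.$$

Also $\mathbb E\|O\|^2\le Cm^2/L$ and $\mathbb E\operatorname{tr}O(S-I)=\mathbb E\|O\|^2$. Factoring $S-I=(S^{1/2}+I)(S^{1/2}-I)$ and using Cauchy–Schwarz gives

$$(\mathbb E\|O\|^2)^2\le2\,\mathbb E\operatorname{tr}\{O^2(S+I)\}\;\mathbb E\|S^{1/2}-I\|^2.\tag{6}$$

Now $\operatorname{tr}O^2S=\sum_ka_k\|O\zeta_k\|^2$. Each $\zeta_k$ has the form $\zeta=\sum_u\phi_u\xi_u$ with $|\phi_u|=T^{-1/2}$. With $B_0=B-I/T$,

$$\begin{aligned}O\zeta={}&\sum_{s,t,u\text{ distinct}}b_{st}\phi_u\xi_s\xi_t^*\xi_u+\sum_{s\ne t}b_{st}\phi_t\xi_s(\|\xi_t\|^2-m)+m\sum_s(B_0\phi)_s\xi_s\\&+\sum_{s\ne t}b_{st}\phi_s(\xi_s\xi_s^\top-\Omega)\bar\xi_t+\sum_t(B_0^\top\phi)_t\,\Omega\bar\xi_t.\end{aligned}$$

Within each sum, terms with different index sets are orthogonal. Up to a constant, the five second moments are therefore at most

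$$\frac{m^2}L,\qquad\frac{m^3}{LT},\qquad\frac{m^3}{L^2},\qquad\frac{m^2}{LT},\qquad\frac m{L^2}.$$

Only fourth moments are used here. Hence $\mathbb E\operatorname{tr}O^2(S+I)\le C(m^2/L)(1+m/L)$, and (6) gives (5).

Step 3: summing over blocks. For $q\ge0$ with $2^q\le r$, let $J_q$ be the set of integers in $(2^{q-1},2^q]$. Splitting the rows of optimal factors into these blocks and rescaling shows that

$$\beta^2(\Lambda,\Lambda^{1/2}S'\Lambda^{1/2})\ge\sum_q\lambda_{2^q}\,\beta^2(I,S'_{J_qJ_q}).$$

Apply (5) and use
$$\sum_{2^q\le j<2^{q+1},\ j\le r}\lambda_j\min(1,j/L)\le8\lambda_{2^q}|J_q|\min(1,|J_q|/L).\qquad∎$$

The next lemma adapts the argument of Bonis [6] to a weighted norm. The interpolation, the truncation and the exchangeable pair identity are his. Fang et al. [9] give other dimension-free bounds for independent sums.

**Lemma A.3.** *Let $\xi_t$ be finitely many independent centred real vectors whose covariances sum to $I$. Let $D_t=\xi_t'-\xi_t$, with $(\xi'_t)$ an independent copy. Put $Y=\sum_t\xi_t$ and let $Z$ be standard normal. For every real-linear map $A$ into a Euclidean space,*
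$$d_2^2(AY,AZ)\le C\sum_t\mathbb E\|AD_t\|^2\|D_t\|,$$
*where $C$ is absolute.*

**Proof.** Take $Z$ independent of all other variables and put $Y_\theta=Y\cos\theta+Z\sin\theta$. A weakly continuous curve of laws that solves the continuity equation has $d_2$-length at most the time integral of the $L^2$ norm of its velocity field [1, Theorem 8.3.1]. The laws of $AY_\theta$ have velocity $\mathbb E(A\dot Y_\theta\mid AY_\theta)$. Therefore

$$d_2(AY,AZ)\le\int_0^{\pi/2}\sin\theta\,\big\|\mathbb E\{A(Z/\sigma-Y)\mid Y_\theta\}\big\|_2\,d\theta,\qquad\sigma=\tan\theta.\tag{7}$$

Fix $\theta$ and set

$$\chi_t=\mathbf 1\{\|D_t\|\le\sigma\},\qquad L_t=\exp\Big(\frac{\langle D_t,Z\rangle}\sigma-\frac{\|D_t\|^2}{2\sigma^2}\Big),\qquad h=\sum_t\mathbb E\|AD_t\|^2\min\Big(1,\frac{\|D_t\|^2}{\sigma^2}\Big).$$

For bounded $\varphi$, exchange $\xi_t$ with $\xi_t'$ and then shift $Z$. This gives

$$\mathbb ED_t\chi_t\varphi(Y+\sigma Z)=-\mathbb ED_t\chi_t\varphi(Y+D_t+\sigma Z)=-\mathbb ED_t\chi_tL_t\varphi(Y+\sigma Z).$$

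Also $\mathbb E(\sum_tD_t\mid Y_\theta)=-\mathbb E(Y\mid Y_\theta)$. In (7) we may thus replace $Z/\sigma-Y$ by

$$R=Z/\sigma+\sum_tD_t\{1-\chi_t(1+L_t)/2\}.$$

Given $Z$, the summands are independent. Since $\mathbb E\{(L_t-1)^2\mid D_t\}=e^{\|D_t\|^2/\sigma^2}-1$, we get $\|AR-\mathbb E(AR\mid Z)\|_2^2\le h$. By the symmetry of $D_t$,

$$\mathbb E(R\mid Z)=\frac{\Theta Z}\sigma-\frac12\sum_t\mathbb E(D_t\chi_t\ell_t\mid Z),$$

where $\Theta=\frac12\sum_t\mathbb ED_tD_t^\top(1-\chi_t)$ and $\ell_t=L_t-1-\langle D_t,Z\rangle/\sigma$. As $0\le\Theta\le I$, we have $\|A\Theta Z\|_2^2\le\operatorname{tr}A\Theta A^\top\le h$.

For the last sum, let $(\tilde D_t,\tilde\chi_t)$ be an independent copy of $(D_t,\chi_t)$ and put $x_{st}=\langle D_s,\tilde D_t\rangle/\sigma^2$. Integrating over $Z$,

$$\begin{aligned}\Big\|\sum_t\mathbb E(AD_t\chi_t\ell_t\mid Z)\Big\|_2^2&=\sum_{s,t}\mathbb E\langle AD_s,A\tilde D_t\rangle\chi_s\tilde\chi_t(e^{x_{st}}-1-x_{st})\\&\le\sum_{s,t}\mathbb E\|AD_s\|^2\chi_sx_{st}^2\le\frac{2h}{\sigma^2}.\end{aligned}$$

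Here we used $0\le e^x-1-x\le x^2$ on $[-1,1]$, the inequality $2|\langle y,y'\rangle|\le\|y\|^2+\|y'\|^2$, and $\sum_t\mathbb E\tilde D_t\tilde D_t^\top=2I$.

Consequently $\sin^2\theta\,\|AR\|_2^2\le C\sin^2\theta\,(1+\sigma^{-2})h=Ch$. The lemma follows from (7), Cauchy–Schwarz, and $\int_0^{\pi/2}\min(1,x^2/\tan^2\theta)\,d\theta\le2x$. ∎

We now compare the quadratic form with its Gaussian counterpart. A random partition of time, as in decoupling arguments, makes the form linear in each class of innovations. Lindeberg's replacement method is then applied to whole classes.

**Lemma A.4.** *Let $\Delta_\varepsilon=\sqrt M\tau^{-1}\Psi(S_w-I)\Psi^*$, and let $\Delta_g$ be the same matrix built from standard normal innovations $g_t$. Then $d_2^2(\Delta_\varepsilon,\Delta_g)\le C\gamma$.*

**Proof.** The Gaussian case is trivial. In Step 1 we modify both forms in the same way, and each cost in $d_2$ follows from Lemma A.1(i).

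Step 1: reductions. Delete the terms with $s=t$, at cost $C\sqrt{M/T}$.

In the general case, fix $m$. Let $R$ be a real $Q\times q$ matrix, $q\le2m$, whose orthonormal columns span the real and imaginary parts of the first $\min(m,\operatorname{rank}f)$ right singular vectors of $\Psi$. Then $\|\Psi(I-RR^\top)\|^2\le\tau\operatorname{tail}(m)$. At cost $C\operatorname{tail}(m)^{1/2}$, replace $\Psi$ by $G=\Psi R$ and $\varepsilon_t$ by $R^\top\varepsilon_t$, which we again call $\varepsilon_t$. For independent coordinates, keep $G=\Psi$ and $q=Q$.

Partition $\{1,\dots,T\}$ into $n$ classes so that the sum of $|b_{st}|^2$ over distinct $s,t$ in a common class is at most $\|B\|^2/n$. A uniformly random assignment achieves this on average, so such a partition exists. Delete these terms, at cost $Cn^{-1/2}$.

Step 2: replacing one class. We replace the innovations by Gaussian ones, one class $\mathcal C$ at a time. Condition on the current variables $x_s\in\{\varepsilon_s,g_s\}$, $s\notin\mathcal C$. Apart from the factor $\sqrt M/\tau$, the part of the form that depends on $\mathcal C$ is $\Gamma+\Gamma^*$, where

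$$\Gamma=\sum_{t\in\mathcal C}Gy_t\varepsilon_t^\top G^*,\qquad y_t=\sum_{s\notin\mathcal C}b_{st}x_s.$$

The matrix with columns $y_t$ has rank at most $\min(q,2M+1)$. The real and imaginary parts of its rows span a real space of dimension $r\le2\min(q,2M+1)$. An orthonormal basis of that space gives $y_t=Hu_t$, with a complex matrix $H$ and vectors $u_t\in\mathbb R^r$ such that $\sum_tu_tu_t^\top=I$. In particular $\sum_t\|u_t\|^2=r$.

Apply Lemma A.3 to $\xi_t=u_t\varepsilon_t^\top$ and $A(x)=GHxG^*$. By (2) and Cauchy–Schwarz, $\mathbb E\|G(\varepsilon_t'-\varepsilon_t)\|^2\|\varepsilon_t'-\varepsilon_t\|\le C\tau\sqrt q$. The conditional squared cost for $\Gamma$ is thus at most

$$C\tau\sqrt q\sum_{t\in\mathcal C}\|Gy_t\|^2\|u_t\|\le C\tau\sqrt{qr}\Big(\sum_{t\in\mathcal C}\|Gy_t\|^4\Big)^{1/2}.\tag{8}$$

For independent coordinates, write instead $\Gamma=\sum_j(GH\sum_tu_t\varepsilon_{tj})G_j^*$, where $G_j$ is column $j$ of $G$. Apply Lemma A.3 to each $\sum_tu_t\varepsilon_{tj}$ with $A=GH$, and couple independently over $j$. The coupling errors are independent and centred, and $\sum_j\|G_j\|^2=\tau$. Hence (8) holds with $q$ replaced by $1$.

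Step 3: summing the costs. Put $p=m\min(m,M)$ in the general case and $p=M$ for independent coordinates. Each column of $B$ has squared norm at most $C/(MT)$. Expanding the fourth moment of a sum of independent centred vectors gives $\mathbb E\|Gy_t\|^4\le C\tau^2/(MT)^2$.

Average (8) and restore the factor $M/\tau^2$. The squared cost of replacing $\mathcal C$ is then at most $C(p|\mathcal C|)^{1/2}/T$. By the triangle inequality and concavity, all replacements together cost at most $Cn^{3/4}(p/T)^{1/4}$.

If $p\le T$, take $n=\lceil(T/p)^{1/5}\rceil$. Then
$$n^{-1/2}+n^{3/4}(p/T)^{1/4}\le C(p/T)^{1/10},$$
which proves the bound. If $p>T$, the bound follows from $\|\Delta_\varepsilon\|_2+\|\Delta_g\|_2\le C$. ∎

**Proof of Theorem 3.1.** Put $\tau_k=\operatorname{tr}\check f_{l+k}$ and $\beta_k=\beta(f,\check f_{l+k})$. By Lemmas A.1 and A.2, uniformly in $|k|\le M$,

$$\mathbb E\beta_k^2\le C\tau(\rho_N+\eta_N^2),\qquad \mathbb E(\tau_k-\tau)^2\le C\tau^2(1/N+\eta_N^2).\tag{9}$$

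Step 1: the upper bound. Lemmas A.1(ii) and A.4 give $d_2^2(\Delta,\Delta_g)\le C(\eta_M^2+\gamma)$, and $\eta_M\le\eta_N$. Write

$$\Delta_g=\frac{\sqrt M}\tau\sum_kw_k(x_kx_k^*-f),\qquad\Delta^+=\frac{\sqrt M}\tau\sum_kw_k(y_ky_k^*-\check f_{l+k}),\qquad y_k=\mathbf d^+(l+k).$$

At an interior frequency the $x_k$ are independent circular normal vectors with covariance $f$. Given the data, apply optimal Bures factors to a common standard normal vector, independently over $k$. This makes $(x_k,y_k)$ jointly normal with $\mathbb E^+\|x_k-y_k\|^2=\beta_k^2$.

If $\omega\in\{0,1/2\}$, then $\Psi$ is real, $x_{-k}=\bar x_k$ and $y_{-k}=\bar y_k$. We couple for $k\ge0$, using real factors at $k=0$, and conjugate. In both cases the summands are independent in groups of at most two.

We have $\|xx^*-yy^*\|\le\|x-y\|(\|x\|+\|y\|)$, and every centred normal vector satisfies $\mathbb E\|x\|^4\le3(\mathbb E\|x\|^2)^2$. Since $Mw_k^2\le c_0w_k$,

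$$\mathbb E^+\|\Delta_g-\Delta^+\|^2\le C\tau^{-2}\sum_kw_k\beta_k^2(\tau+\tau_k).\tag{10}$$

Because $\beta_k^2\le\tau+\tau_k$, considering $\tau_k\le2\tau$ and $\tau_k>2\tau$ separately gives
$$\beta_k^2(\tau+\tau_k)\le3\tau\beta_k^2+9(\tau_k-\tau)^2.$$
Part (1) now follows from (9), (10) and $\rho_N\ge1/N$.

Step 2: the lower bound. Let $s_w=M\sum_kw_k^2\in[1/3,c_0]$. A circular normal vector with covariance $F$ satisfies $\mathbb E(xx^*-F)^2=(\operatorname{tr}F)F$. Hence $\mathbb E\Delta_g^2=s_wf/\tau$. After deletion of the terms $s=t$, the matrices $\Delta_\varepsilon$ and $\Delta_g$ have the same second moments. By (3) and Lemma A.1,

$$\beta(\mathbb E\Delta^2,s_wf/\tau)\le C\big(\eta_M+\sqrt{M/T}\big),\tag{11}$$

and the last term is absent for Gaussian innovations.

With $p_k=Mw_k^2/s_w$, we have $\mathbb E^+(\Delta^+)^2=s_w\tau^{-2}\sum_kp_k\tau_k\check f_{l+k}$. Let $F_a=\sum_kp_k\check f_{l+k}$. Concatenating factors gives

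$$\beta^2\Big(\sum_kp_k\tau_k\check f_{l+k},\ \tau F_a\Big)\le\sum_kp_k(\sqrt{\tau_k}-\sqrt\tau)^2\tau_k\le\sum_kp_k(\tau_k-\tau)^2.$$

Combining this with (3), (9) and (11),

$$\|\mathcal D\|_2\ge(s_w/\tau)^{1/2}\|\beta(f,F_a)\|_2-C\big(\eta_N+N^{-1/2}+\sqrt{M/T}\big).$$

By Lemmas A.1(iii) and A.2, the first term is at least $c\sqrt{\rho_N}-C\eta_N$. Rearranging and squaring proves part (2). ∎

**Proof of Corollary 3.2.** We have
$$\mathcal D^2\le2\mathbb E\|\Delta\|^2+2\mathbb E^+\|\Delta^+\|^2\le C+C\sum_kw_k(\tau_k/\tau-1)^2.$$
The last sum tends to zero in mean by (9). Convergence of $\mathcal D$ to zero in probability is therefore equivalent to convergence in mean square, and Theorem 3.1(2) gives necessity.

For sufficiency we need $\gamma\to0$. This is immediate for independent coordinates. If $P\min(P,M)=o(T)$, take $m=P$. If $MN=O(T)$, take $m=\lceil N\sqrt{\rho_N}\rceil$. Then $\operatorname{tail}(m)\le\sqrt{\rho_N}$ and $mM/T\le2\sqrt{\rho_N}\,MN/T\to0$. ∎

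**Proof of Theorem 3.3.**

Step 1: part (1). On $\mathcal M_P$ we have $\eta_N\le2(N/T+T^{-1/2})$ and $\rho_N\le\min(1,P/N)$. Insert the stated $N$ in Theorem 3.1(1). If the cap $\lfloor T/20\rfloor$ reduces $N$, then $P\ge cT$ and a constant bound suffices.

Step 2: part (2). Consider symmetric matrices with zero diagonal and other entries $\pm P^{-1/2}$. At least half of them have operator norm below an absolute constant $C_1$ [20, Section 4.4]. Put $n_P=P(P-1)/2$. By Hoeffding's inequality, a Hamming ball of radius $n_P/4$ contains at most a fraction $e^{-n_P/8}$ of all sign patterns. For large $P$, greedy selection therefore gives a set $\mathcal H$ with

$$\log|\mathcal H|\ge cP^2,\qquad\|H\|_{\rm op}\le C_1,\qquad\|H-H'\|^2\ge P-1\quad(H\ne H').$$

For a small constant $\delta>0$, put

$$J=\big\lfloor\delta\min\{(T/P)^{1/3},T/M\}\big\rfloor,\qquad a^2=\delta\min\{1,P(J+1)/T\}.$$

Then $a(J+1)\le1$, $aC_1\le1/2$ and $a^2\ge\delta^2\min\{1,(P/T)^{2/3},P/M\}$. Take the Gaussian processes with

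$$\Psi^H(\nu)=I+a\phi(\nu)H,\qquad\phi(\nu)=\frac1{2J+1}\sum_{|j|\le J}\cos(2\pi j\omega)e^{-2\pi ij\nu}.$$

The function $\phi$ is real, $|\phi|\le1$ and $\int_0^1\phi^2\le1/(2J+1)$. The Dirichlet kernel $\sum_{|j|\le J}\cos jx$ is at least $-(2J+1)/2$, so $\phi(\omega)\ge1/4$.

All these processes have the same $\tau=P+a^2\phi(\omega)^2(P-1)\in[P,2P]$. They belong to $\mathcal M_P$ because $a(J+1)\le1$, and they satisfy $\eta_M\le a(\delta+\sqrt\delta)$.

The Araki–Yamagami inequality [2] states that $\|(UU^*)^{1/2}-(VV^*)^{1/2}\|\le\sqrt2\|U-V\|$. It gives $\beta(f^H,f^{H'})\ge ca\sqrt P$. By (3) and the Gaussian form of (11), for small $\delta$,

$$d_2(\Delta^H,\Delta^{H'})\ge ca-Ca\sqrt\delta\ge c'a.$$

The covariance $\Sigma_H$ of the whole sample has eigenvalues in $[1/4,9/4]$. By Parseval's identity, the Kullback–Leibler divergence of the sample from Gaussian white noise is at most

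$$C\|\Sigma_H-I\|^2\le CT\int_0^1\|f^H(\nu)-I\|^2d\nu\le\frac{CTa^2P}{J+1}\le C\delta P^2.$$

By Fano's inequality [19, Chapter 2], any rule for identifying $H$ errs, under some $H$, with probability at least $1-(C\delta P^2+\log2)/\log|\mathcal H|$. This is at least $1/2$ for small $\delta$ and large $P$. An estimator with loss below $c'a/2$ identifies $H$, which proves part (2).

Step 3: the Gaussian law is far from all laws with small support. For standard Gaussian white noise, $\tau=P$. Let $p=\lfloor P/2\rfloor$. An off-diagonal $p\times p$ block of $\Delta$ equals $\sqrt MP^{-1}Z_1\operatorname{diag}(w)Z_2^*$, with independent standard complex normal matrices $Z_1,Z_2$.

The number $n'$ of weights $w_k\ge1/(6M)$ is at least $M/(2c_0)$. Let $Z'$ consist of the corresponding columns of $Z_2$, and put $\alpha=\min(p,n')$ and $\alpha'=\max(p,n')$. Then

$$\mathbb E\operatorname{tr}Z'Z'^*=\alpha\alpha',\qquad\mathbb E\operatorname{tr}(Z'Z'^*)^2=\alpha\alpha'(\alpha+\alpha').$$

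By the Paley–Zygmund inequality, a uniformly chosen nonzero eigenvalue of $Z'Z'^*$ is at least $\alpha'/2$ with probability at least $1/8$. So, with probability at least $1/16$, at least $\alpha/16$ eigenvalues are that large.

Condition on such a $Z_2$. In a suitable orthonormal basis, the block has $d=p\lceil\alpha/16\rceil$ independent circular normal coordinates, each with variance at least $\sigma^2=\alpha'/(72MP^2)$. Here $d\ge cP\min(P,M)$ and $d\sigma^2\ge c$. Bounding the density by its maximum, any ball of radius $r$ has conditional probability at most

$$\frac{r^{2d}}{\sigma^{2d}\,d!}\le\Big(\frac{er^2}{d\sigma^2}\Big)^d\le e^{-d},$$

provided $r$ is a small enough constant. Thus $\Delta$ lies at distance more than $r$ from any given set of at most $e^d/2$ points with probability at least $1/32$. Every law on such a set is at $d_2$-distance at least $c_1=r/\sqrt{32}$ from $\mathcal L(\Delta)$.

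Step 4: part (3). We use the birthday argument familiar from distribution testing. Draw $z_1,\dots,z_n$ independently from the standard normal law on $\mathbb R^P$, where $n=C_2(P^4+T^2)$ for a large integer $C_2$. Given $z$, let the $X(t)$ be i.i.d. uniform on $\{\pm z_1,\dots,\pm z_n\}$.

The second and fourth moment tensors of this law differ from the Gaussian ones by at most $CP^4/n$ in mean squared Hilbert–Schmidt norm. Call $z$ *good* if both differences have norm at most $0.05$. This has probability at least $0.9$. For good $z$, whitening gives innovations with $\kappa\le3.05/0.95^2<4$. The process then belongs to $\mathcal M_P$ and has $\tau\le2P$.

For each $z$, the matrix $\tilde f$ takes at most $(2n)^T$ values. The hypothesis of part (3) gives $(2n)^T\le e^d/2$. By Step 3, the laws $\mathcal L_z$ and $\mathcal L_G$ of $\sqrt M(\tilde f-\mathbb E\tilde f)$, under $z$ and under Gaussian white noise, are at least $c_1P$ apart.

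Conditional on no index in $\{1,\dots,n\}$ being drawn twice, the sample averaged over $z$ is exactly Gaussian white noise. The mixture is therefore within $T^2/n\le0.1$ of white noise in total variation.

Let $\mathcal A=\{d_2(\hat{\mathcal L},\mathcal L_G)<c_1P/2\}$. If $\mathcal A$ has probability at most $1/2$ under white noise, that process proves the claim. Otherwise $\mathcal A$ has probability at least $0.4$ under the mixture, and so at least $0.3$ under some good $z$. On $\mathcal A$ the loss under this $z$ is at least $c_1/4$. ∎

**Proof of Theorem 3.4.** Constants may now also depend on the bound for $\|f''\|/\tau$.

Step 1: centring. Let $\Gamma_h$ be the autocovariance matrices. Cauchy–Schwarz and Parseval's identity give $\sum_h|h|\|\Gamma_h\|\le C\tau$. Hence $\|\mathbb E\mathbf d(k)\mathbf d(k)^*-f(k/T)\|\le C\tau/T$. For symmetric weights of order at most $N$, Taylor's formula gives

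$$\|\mathbb EF_a-f\|\le C\tau\{(N/T)^2+1/T\}=o(\tau/\sqrt M).$$

Now $\tilde f=F_w$, $\check f_l=F_v$ and $\mathbb E^+\tilde f^+=F_{w*v}$. By Lemma A.1(iv) and $M/N\to0$, each of $\mathbb E\tilde f$, $\check f_l$ and $\mathbb E^+\tilde f^+$ is within $o_p(\tau/\sqrt M)$ of $f$. This proves part (1).

Step 2: the weight. Put $V=s_w\tau^2/M$. By (11), $\operatorname{var}(\tilde f)/V\to1$. By (9), $\operatorname{var}^+(\tilde f^+)/V=\sum_kw_k^2\tau_k^2/V\to1$ in probability. Both covariance terms are $o_p(V)$ by Cauchy–Schwarz. By Step 1 and the triangle inequality, the square roots of both denominators equal
$$(V+\|f-\Xi\|^2)^{1/2}+o_p(\sqrt V).$$
Hence $\hat W/W\to1$ in probability.

Step 3: the diagonal target. Take $\Xi=\operatorname{diag}f$. Step 1 controls both biases. Lemma A.1(ii), together with (i) applied to each diagonal entry, gives
$$\|\operatorname{diag}\Delta\|_2\le C\|\operatorname{diag}f\|/\tau+C\eta_M\to0.$$
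In the bootstrap world,
$$\mathbb E^+\|\operatorname{diag}\Delta^+\|^2=M\tau^{-2}\sum_kw_k^2\|\operatorname{diag}\check f_{l+k}\|^2.$$
Since $\sup_\nu\|f'(\nu)\|\le C\tau$, Lemma A.1(iv) gives $\|\check f_{l+k}-f\|_2\le C\tau(N^{-1/2}+N/T)$ uniformly in $|k|\le M$. The last display is therefore $o_p(1)$. ∎
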